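\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\SA}{|\mathcal S||\mathcal A|}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tO}{\tilde O}
\newcommand{\alg}{\texttt{Ada-AC}}
\newcommand{\old}{\texttt{Ent-AC}}

\title{Minimax-Optimal Entropy-Regularized Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many on-policy samples actor--critic needs in finite, discounted, entropy-regularized environments. The existing $\tO(1/\epsilon)$ guarantee requires a full-support initial distribution, a projection, and an inner critic loop. Its constant is exponential in the number of states, the horizon, and the inverse temperature $1/\lambda$. We give a single-loop, projection-free variant that finds an $\epsilon$-optimal policy with $\tO\big(\SA/(\lambda(1-\gamma)^3\epsilon)\big)$ samples, for every initial distribution and every $\lambda\le1$. A lower bound in the same sampling model shows that this is optimal up to logarithms for small $\epsilon$. The optimal rate holds for a uniformly drawn iterate. For the last iterate, we obtain $\tO(1/\epsilon)$ with a polynomial constant. The main ingredient is a critic step size that adapts to past squared temporal-difference errors and is slightly larger for positive errors than for negative ones.
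\end{abstract}

\section{Introduction}

Actor--critic (AC) methods \citep{konda} underlie much of modern reinforcement learning (RL). A critic estimates the value of the current policy by temporal-difference (TD) learning, and an actor uses the estimate to improve the policy. An entropy term is often added to keep the policy stochastic \citep{sac}.

Entropy also speeds up learning. Recently, \citet{labbi} proved that an entropy-regularized AC method, \old, reaches an $\epsilon$-optimal regularized value with $\tO(1/\epsilon)$ on-policy samples. They assume $\rho_{\min}=\min_s\rho(s)>0$ for the initial distribution $\rho$, and project the policy so that all its probabilities exceed a threshold $\tau_\lambda$. The leading term of their sample complexity contains the factor $\tau_\lambda^{-6}$, where
\[
\tau_\lambda^{-1}\ \ge\ \exp\Big(\frac{16}{\lambda(1-\gamma)^2\rho_{\min}}\Big)\ \ge\ \exp\Big(\frac{16|\cS|}{\lambda(1-\gamma)^2}\Big).
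\]
In contrast, \citet{liu} has since shown that, for small $\epsilon$, about $\SA/(\lambda(1-\gamma)^3\epsilon)$ samples are necessary and sufficient when any state--action pair can be queried at will. That method estimates the whole transition kernel. Two obstacles separate AC from this benchmark:
\begin{itemize}
\item \emph{exploration}: an on-policy critic rarely updates the actions that the actor dislikes, so an underestimate can last exponentially long;
\item \emph{noise accumulation}: step sizes large enough to propagate values over the horizon retain too much noise, which is why standard Q-learning misses the minimax rate even with a simulator \citep{liq}.
\end{itemize}

In this paper, we remove both obstacles through the choice of the critic's step size. Our algorithm, \alg, uses the samples and the TD error of \old, with adaptive critic steps and a natural-gradient actor. Our contributions are the following.
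\begin{itemize}
\item We prove that a uniformly drawn iterate of \alg\ is $\epsilon$-optimal in expectation after $\tO\big(\SA/(\lambda(1-\gamma)^3\epsilon)\big)$ samples. There is no assumption on $\rho$, no projection, no inner loop, and no additional burn-in term.
\item We prove a matching lower bound for all algorithms that use these samples.
\item We obtain a last-iterate $\tO(1/\epsilon)$ bound with a polynomial constant, again for every $\rho$. This improves on the main result of \citet{labbi} in its own criterion.
\item We derive a $\tO\big(\SA/((1-\gamma)^4\epsilon^2)\big)$ bound for the unregularized problem, and a logarithmic regret bound along actual trajectories.
\end{itemize}
Table~\ref{tab} and Section~\ref{sec:related} place these results in the literature. Section~\ref{sec:background} presents the setting and the algorithm. Section~\ref{sec:main} establishes the optimal rate, and Section~\ref{sec:ext} treats the last iterate and Markovian data. Complete proofs are in the appendices.

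\begin{table}[t]
\centering\small
\caption{Sample complexities up to logarithms, for $\lambda\le1$ and small $\epsilon$. Here $S=|\cS|$, $A=|\cA|$, and $H=1/(1-\gamma)$, or the episode length. Data models and error criteria differ between rows. The last three rows share the same data model.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Type & Work & Data & Coverage & Complexity\\
\midrule
Unregularized & \citet{kumar} & on-policy, buffer & assumed & $\epsilon^{-2}$ (in $\epsilon$)\\
& \citet{hamza} & off-policy path & irreducibility & $C_bS^2A^2H^{14}/\epsilon^2$\\
& Corollary~\ref{cor:unreg} & on-policy & none & $SAH^4/\epsilon^2$\\
\midrule
Regularized & \citet{lan}$^{(1)}$ & simulator & built in & $SAH^5/(\lambda\epsilon)$\\
& \citet{liu}$^{(2)}$ & simulator & built in & $SAH^3/(\lambda\epsilon)$\\
& \citet{demo}$^{(1,2)}$ & episodes & none & $S^2AH^5/(\lambda\epsilon)$\\
& \citet{labbi} & on-policy & $\rho_{\min}>0$ & $e^{\Omega(H^2/(\lambda\rho_{\min}))}/\epsilon$\\
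& Corollary~\ref{cor:main} & on-policy & none & $SAH^3/(\lambda\epsilon)$\\
& Theorem~\ref{thm:lower} (lower bound) & on-policy & & $SAH^3/(\lambda\epsilon)$\\
\bottomrule
\end{tabular}

\smallskip
(1) As tabulated by \citet{liu}. (2) Model-based. $C_b$ depends on the coverage and mixing of the behavior policy.
\end{table}

\section{Related Works}\label{sec:related}

\paragraph{Entropy-Regularized RL.}
Rates of order $1/\epsilon$ were obtained with a simulator by \citet{lan} and online by \citet{fast,demo}. Logarithmic regret was obtained by \citet{zhao} through optimistic value iteration, and nearly sharp regret bounds are known for bandits \citep{ji}. \citet{liu} settles the simulator case, with a guarantee that holds with high probability from every initial state, and leaves open the case where the data depend on the learner's policy. We reach the same order in that case, in expectation and from $\rho$, without storing a model.

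\paragraph{Policy Gradient Methods.}
The softmax policy gradient converges globally \citep{mei}, but can take exponentially long even with exact gradients \citep{liexp}. \citet{labbif} avoid exponential constants by changing the parameterization and the regularizer. We keep both and use the natural gradient \citep{kakade}, whose entropy-regularized form was analyzed by \citet{cen}. With its largest step size, our actor is the softmax of the critic, and the method becomes a form of soft Q-learning \citep{schulman}.

\paragraph{Convergence analysis of Actor--Critic.}
The closest work is \citet{labbi}. We take from it the sampling model, the TD error, and the use of flow conservation to control the critic. Without regularization, single-loop methods reach $\tO(\epsilon^{-2})$ under an exploration assumption \citep{kumar}, or off-policy along one trajectory without resets \citep{hamza}. \citet{lilan} show that policy mirror descent can do without explicit action exploration, and \citet{lin} analyze optimistic AC in linear MDPs.

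\paragraph{Step sizes and optimism.}
Plain Boltzmann exploration can fail \citep{boltz}. K-learning \citep{klearning} adds a bonus of the form variance over temperature and count, and has Bayesian regret guarantees. Our second-order correction is an empirical bonus of that form. It can also be read as an asymmetric learning rate \citep{mihatsch}. Step sizes inverse to accumulated squared errors come from the online Newton step \citep{hazan}, and steps of order $H/n$ from \citet{jin}. Our potential encodes the total-variance argument of \citet{azar} in a jointly convex function, in the manner of the Bellman-function technique \citep{ntv}. To our knowledge, the combination and its analysis are new.

\section{Background}\label{sec:background}

\paragraph{Markov Decision Process.}
Let $(\cS,\cA,\gamma,P,r,\rho)$ be a finite MDP with $|\cA|\ge2$, $\gamma\in(0,1)$, rewards in $[0,1]$, and an arbitrary initial distribution $\rho$. We write $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and $\pi q(s)=\sum_a\pi(a|s)q(s,a)$. The occupancy measure $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\mathbb P^\pi_\rho(S_t=s)$ satisfies the flow equation
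\begin{equation}\label{eq:flow}
d^\pi(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}d^\pi(s)\pi(a|s)P(s'|s,a).
\end{equation}

\paragraph{Entropy-regularized RL.}
For a temperature $\lambda>0$, the objective is
\[
J(\pi)=\E^\pi_\rho\sum_{t\ge0}\gamma^t\big(r(S_t,A_t)-\lambda\log\pi(A_t|S_t)\big),\qquad J^\star=\max_\pi J(\pi).
\]
The optimal regularized values and policy obey \citep{nachum}
\begin{equation}\label{eq:opt}
q_\star=r+\gamma Pv_\star,\qquad \lambda\log\pi_\star(a|s)=q_\star(s,a)-v_\star(s).
\end{equation}
In particular, $0\le\gamma Pv_\star(s,a)\le q_\star(s,a)\le v_\star(s)\le v_{\max}:=(1+\lambda\log|\cA|)/(1-\gamma)$.

\paragraph{Properties of the regularized value.}
The only further property that we use is a standard identity.

\begin{lemma}[Soft suboptimality; \citealp{mei}]\label{lem:gap}
For every policy $\pi$,
\[
J^\star-J(\pi)=\frac{\lambda}{1-\gamma}\sum_sd^\pi(s)\,\KL\big(\pi(\cdot|s)\|\pi_\star(\cdot|s)\big).
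\]
\end{lemma}

\paragraph{Entropy-regularized AC.}
As in \citet{labbi}, one \emph{sample} for a policy $\pi$ is a fresh draw from
\begin{equation}\label{eq:oracle}
\nu^\pi(s,a,s',a')=d^\pi(s)\,\pi(a|s)\,P(s'|s,a)\,\pi(a'|s'),
\end{equation}
and a critic $q$ defines value and advantage estimates
\[
\mathrm v[q,\pi]=\pi(q-\lambda\log\pi),\qquad \mathrm a[q,\pi](s,a)=q(s,a)-\lambda\log\pi(a|s)-\mathrm v[q,\pi](s).
\]
Algorithm~\ref{alg} uses the constants
\[
M=\frac{1+\lambda+\lambda\log|\cA|}{\lambda(1-\gamma)},\qquad \ell=1+\log(1+4M),\qquad \kappa=\frac1{64\ell M^2},\qquad \mu=\frac{1-\gamma}{64\ell}.
\]
Note that $M\ge1/(1-\gamma)$. The algorithm stores three tables of size $\SA$, and an iteration costs one sample and $O(|\cA|)$ operations. In $\tO$ statements, we take $\lambda\le1$ and treat the actor step $\beta$ as a constant.

\begin{algorithm}[t]
\caption{\alg: Adaptive Entropy-regularized Actor-Critic}\label{alg}
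\begin{algorithmic}[1]
\STATE \textbf{Input:} actor step $\beta\in(0,1]$ and initial precision $c_0\ge32M/\beta^2$.
\STATE Set $\theta_0\equiv0$, $\hat q_0\equiv v_{\max}$, and $c_0(s,a)=c_0$ for all $(s,a)$.
\FOR{$k=0,\dots,K-1$}
\STATE With $\pi_k(a|s)\propto e^{\theta_k(s,a)}$, draw $(S_k,A_k,S'_k,A'_k)\sim\nu^{\pi_k}$ and let $Z_k=(S_k,A_k)$.
\STATE \textbf{Critic:} $\delta_k=\lambda^{-1}\big[r(Z_k)+\gamma\big(\hat q_k(S'_k,A'_k)-\lambda\log\pi_k(A'_k|S'_k)\big)-\hat q_k(Z_k)\big]$.
\STATE \quad $c_{k+1}(Z_k)=c_k(Z_k)+\kappa\delta_k^2+\mu$ and $\zeta_k=\delta_k/c_{k+1}(Z_k)$.
\STATE \quad $\hat q_{k+1}(Z_k)=\hat q_k(Z_k)+\lambda m_k$, where $m_k=\zeta_k+4\zeta_k^2$.
\STATE \textbf{Actor:} $\theta_{k+1}(S_k,\cdot)=\theta_k(S_k,\cdot)+(\beta/\lambda)\,\mathrm a[\hat q_{k+1},\pi_k](S_k,\cdot)$.
\STATE Leave all other entries unchanged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis of \alg: Random Iterate Case}\label{sec:main}

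We compare the critic directly with $q_\star$, and weight the error at each pair by the precision accumulated there. A rarely played action may then keep a large error, so no lower bound on the policy is needed. Define
\[
x_k=\frac{\hat q_k-q_\star}{\lambda},\qquad w_k=\frac{\mathrm v[\hat q_k,\pi_k]-v_\star}{\lambda},\qquad b_k=\frac{\mathrm a[\hat q_k,\pi_k]}{\lambda},
\]
and $\KL_k(s)=\KL(\pi_k(\cdot|s)\|\pi_\star(\cdot|s))$. By \eqref{eq:opt} and $\pi_kb_k=0$,
\begin{equation}\label{eq:ratio}
\log\frac{\pi_k(a|s)}{\pi_\star(a|s)}=x_k(s,a)-w_k(s)-b_k(s,a),\qquad \pi_kx_k=w_k+\KL_k.
\end{equation}
Let $\cF_k$ be the $\sigma$-field generated by the first $k$ samples.

\paragraph{Controlling the actor's lag.}
The actor trails the critic. We track the lag through $u_0\equiv0$ and
\[
u_{k+1}(S_k,a)=(1-\beta)\big(u_k(S_k,a)+m_k\mathbf 1\{a=A_k\}\big),
\]
with the other states unchanged.

\begin{lemma}\label{lem:stable}
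For all $k$, we have $b_k=u_k-\pi_ku_k$ and, entrywise,
\[
c_k|u_k|\le\frac{3M}\beta,\qquad |u_k|\le\frac18,\qquad |b_k|\le\frac14,\qquad |x_k|\le M,\qquad |w_k|\le M,\qquad \KL_k\le2M.
\]
Given $(\cF_k,Z_k)$, the error $\delta_k$ lies in an interval of length $M$ that contains $0$. Moreover, $c_{k+1}\le c_k+1$ and $|m_k|\le\frac98|\zeta_k|\le9\beta^2/256$.
\end{lemma}

\paragraph{Choice of the potential.}
We penalize underestimation exponentially and overestimation almost linearly, through the convex function
\[
f(y)=\begin{cases}e^{-y}-1+y,&y\le0,\\ (1+y)\log(1+y)-y,&y\ge0.\end{cases}
\]
Errors are measured on a scale that depends on the optimal value of the state:
\[
h(s)=\chi\Big(\frac{v_\star(s)}{\lambda M}\Big)\in\Big[\frac14,\frac12\Big],\qquad \chi(t)=\frac{1+2t-t^2}4.
\]
This scale appears only in the analysis. With $y_k(s,a)=x_k(s,a)/h(s)$, set
\begin{gather*}
F_k=h\,f(y_k),\qquad G_k=h\,f(w_k/h),\qquad U_k=e^{-y_k}u_k^2,\\
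L_k^{\mathsf c}=\sum_{s,a}c_k(s,a)F_k(s,a),\qquad L_k^{\mathsf a}=\frac6\beta\sum_{s,a}U_k(s,a),\qquad L_k=L_k^{\mathsf c}+L_k^{\mathsf a}.
\end{gather*}
All of these quantities are nonnegative.

\paragraph{Updating the Actor.}
Averaging the potential over the actions leaves a surplus that pays for the suboptimality of the policy, up to a lag term.

\begin{lemma}[Actor recursion]\label{lem:actor}
For all $k$ and $s$,
\begin{align}
G_k(s)+\KL_k(s)&\le\pi_k(F_k+3U_k)(s),\label{eq:actor1}\\
L^{\mathsf a}_{k+1}-L^{\mathsf a}_k&\le-3U_k(Z_k)+f''(y_k(Z_k))\,\delta_k\zeta_k.\label{eq:actor2}
\end{align}
\end{lemma}

\paragraph{Updating the Critic.}
A TD step trades the potential of the sampled pair for the discounted potential of the next state.

\begin{lemma}[Critic recursion]\label{lem:critic}
For all $k$,
\[
\E[L^{\mathsf c}_{k+1}-L^{\mathsf c}_k\mid\cF_k,Z_k]\le\gamma PG_k(Z_k)-(1+\mu)F_k(Z_k)+(4f'+3f'')(y_k(Z_k))\,\E[\delta_k\zeta_k\mid\cF_k,Z_k].
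\]
\end{lemma}

Raising $c_k$ inflates the potential, yet no such cost appears in this bound. The reason is that $h$ is concave in $v_\star$, so $h-\gamma Ph$ is large wherever $v_\star(S'_k)$ has a large variance, and this margin pays for the increase of $c_k$. Informally, after $n$ visits the step size is of order $1/n$ at the noisiest pairs and $1/((1-\gamma)n)$ at deterministic ones. This is what gives the optimal dependence on the horizon.

\paragraph{Convergence of Actor-Critic.}
The two recursions yield our main result. Define
\[
\Gamma_K=\SA\big(c_0M\ell+256M^2\ell^2\log(1+K)\big).
\]

\begin{theorem}\label{thm:main}
For every MDP, every initial distribution, every $\lambda>0$, and every $K\ge1$, the iterates of \alg\ satisfy
\[
\sum_{k=0}^{K-1}\E\big[J^\star-J(\pi_k)\big]\le\frac{\lambda\,\Gamma_K}{1-\gamma}.
\]
For $c_0=32M/\beta^2$, the right-hand side equals
\[
\frac{32\,\SA\,(1+\lambda+\lambda\log|\cA|)^2}{\lambda(1-\gamma)^3}\;\ell\,\big(\beta^{-2}+8\ell\log(1+K)\big).
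\]
\end{theorem}

\begin{proof}[Proof sketch]
Add Lemmas~\ref{lem:actor} and~\ref{lem:critic}. By \eqref{eq:flow}, the terms in $G_k$ have nonpositive mean. The remaining noise term is $4(f'+f'')\delta_k\zeta_k$. The curvature $f''$ is exponentially large at underestimated pairs, but the correction $4\zeta_k^2$ supplies the term in $f'$, and $f'+f''=1$ on the negative half-line. Finally, $\kappa\delta_k\zeta_k$ is at most the increment of $\log c_k$, so these terms telescope. See Appendix~\ref{app:combine}.
\end{proof}

\begin{corollary}[Sample complexity]\label{cor:main}
Let $\epsilon\in(0,1]$ and $c_0=32M/\beta^2$. Let $\hat k$ be uniform on $\{0,\dots,K-1\}$ and independent of the samples. Then $\E[J^\star-J(\pi_{\hat k})]\le\epsilon$ as soon as
\[
K\ge2N_\epsilon\log(2N_\epsilon),\qquad N_\epsilon=\frac{288\,\ell^2\,\SA\,(1+\lambda+\lambda\log|\cA|)^2}{\beta^2\lambda(1-\gamma)^3\epsilon}.
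\]
\end{corollary}

The index $\hat k$ can be drawn in advance, so past policies need not be stored. Since the bound is only linear in $1/\lambda$, we may also let the temperature shrink with $\epsilon$. This gives the unregularized extension that \citet{labbi} leave for future work.

\begin{corollary}[Unregularized problem]\label{cor:unreg}
In the setting of Corollary~\ref{cor:main}, take $\lambda=(1-\gamma)\epsilon/(2\log|\cA|)$. Then $K=\tO\big(\SA/((1-\gamma)^4\epsilon^2)\big)$ samples make $\pi_{\hat k}$ $\epsilon$-optimal in expectation for the unregularized value at $\rho$.
\end{corollary}

\paragraph{Optimality.}
The lower bound of \citet{liu} does not directly cover our model, because a draw from $d^\pi$ carries information about many transitions. We therefore prove one for \eqref{eq:oracle}. An \emph{algorithm with $K$ samples} knows $(r,\rho,\gamma,\lambda)$. It adaptively chooses $K$ arbitrary policies, receives one sample for each, and outputs a stationary policy $\hat\pi$. Both \old\ and \alg\ are of this form.

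\begin{theorem}\label{thm:lower}
Let $|\cS|\ge3$, $\gamma\ge1/2$, $\lambda\le1$, and $0<\epsilon\le10^{-4}\lambda\min\{1,(1-\gamma)|\cS|\}$. If an algorithm with $K$ samples achieves $\E[J^\star-J(\hat\pi)]\le\epsilon$ on every MDP of this size with $\rho_{\min}>0$, then
\[
K\ge10^{-6}\,\frac{\SA}{\lambda(1-\gamma)^3\epsilon}.
\]
\end{theorem}

In this range, Corollary~\ref{cor:main} is therefore optimal in all five parameters, up to logarithms.

\section{Analysis of \alg: Last Iterate and Markovian Cases}\label{sec:ext}

\paragraph{Convergence of the last iterate.}
The guarantee for \old\ concerns the final policy. For \alg, a larger initial precision keeps the critic close to a nonincreasing sequence, which lets us transfer Theorem~\ref{thm:main} to $\pi_K$.

\begin{theorem}\label{thm:last}
Fix $K\ge1$, and set $\iota=\log(3\SA(K+1)^3)$ and $c_0=144M^2\iota/((1-\gamma)^2\beta^2)$. There is a universal constant $C$ such that, for every MDP and every initial distribution,
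\[
\E\big[J^\star-J(\pi_K)\big]\le C\,\frac{\lambda\,\SA\,M^6\ell^2\iota}{(1-\gamma)^5\beta^2K}.
\]
\end{theorem}

The last iterate thus needs $\tO\big(\SA/(\lambda^5(1-\gamma)^{11}\epsilon)\big)$ samples. We do not claim that these exponents are sharp.

\paragraph{Learning along trajectories.}
Simulating one draw from \eqref{eq:oracle} takes $1/(1-\gamma)$ transitions on average. \alg\ can instead learn from every transition. Each episode starts from $\rho$. At step $k$, the learner draws $A_k\sim\pi_k(\cdot|S_k)$, observes $S'_k\sim P(\cdot|Z_k)$, draws $A'_k\sim\pi_k(\cdot|S'_k)$, and updates. With probability $\gamma$ it continues from $S_{k+1}=S'_k$, and otherwise it starts a new episode. We append the parity of the time within the episode to the state. This doubles $|\cS|$, preserves the optimal values, and ensures that $S'_k\ne S_k$.

\begin{theorem}\label{thm:markov}
Let $T$ be the number of steps in the first $N$ episodes. Then
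\[
NJ^\star-\E\sum_{k<T}\big(r(Z_k)-\lambda\log\pi_k(A_k|S_k)\big)\le2\lambda\,\Gamma_{N/(1-\gamma)}.
\]
For $c_0=32M/\beta^2$, this regret is $\tO\big(\SA/(\lambda(1-\gamma)^2)\big)$ and is logarithmic in $N$.
\end{theorem}

\section{Conclusion}

We showed that a single-loop, model-free actor--critic attains the minimax sample complexity of tabular entropy-regularized RL from its own samples, with no coverage assumption. The critic need not be accurate everywhere before the actor moves. It suffices that its error be small relative to the precision gathered at each pair, and that large underestimates be exponentially unlikely.

Our upper bounds concern \alg, not the unmodified \old. They hold in expectation, and we have not tested the method empirically. Open questions include the optimal rate for the last iterate, the extraction of a stationary policy at the rate of Theorem~\ref{thm:markov}, and function approximation.

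\appendix

\section{Notations}

We write $d_k=d^{\pi_k}$ and $d_k(g)=\sum_sd_k(s)g(s)$. A function of the state is also viewed as a function of the state--action pair. The squared Hellinger distance is $\Hel^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. We set
\[
D(y',y)=f(y')-f(y)-f'(y)(y'-y)\ge0,\qquad \psi(y)=yf'(y)-f(y)=D(0,y).
\]
The elementary properties of $f$ are collected in Lemma~\ref{lem:f}.

\section{Analysis of \alg: Actor Recursion}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Up to a constant in $a$, the actor adds $\beta(\hat q_{k+1}/\lambda-\theta_k)(S_k,\cdot)$ to $\theta_k(S_k,\cdot)$. By induction, $\hat q_k/\lambda-\theta_k-u_k$ is constant in $a$ at each state. Hence $b_k=u_k-\pi_ku_k$.

Consider the interval
\[
I=\Big[-\frac{\lambda}{2(1-\gamma)},\ v_{\max}+\frac{\lambda}{2(1-\gamma)}\Big],
\]
whose length is $\lambda M$. We show by induction that $\hat q_k$ takes values in $I$ and that $c_k|u_k|\le3M/\beta$. Both hold for $k=0$. Suppose they hold at step $k$. Then $|u_k|\le3M/(\beta c_0)\le1/8$ and $|b_k|\le1/4$. Moreover,
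\[
\min I\le\mathrm v[\hat q_k,\pi_k]\le\max I+\lambda\log|\cA|.
\]
The TD target equals $r(Z_k)+\gamma\big(\mathrm v[\hat q_k,\pi_k](S'_k)+\lambda b_k(S'_k,A'_k)\big)$. It therefore lies between $\gamma(\min I-\lambda/4)$ and $1+\gamma(\max I+\lambda\log|\cA|+\lambda/4)$, and so belongs to $I$. This proves the claim on $\delta_k$.

It follows that $\kappa\delta_k^2+\mu\le1$, that $|\zeta_k|\le M/c_0\le\beta^2/32$, and that $|m_k|\le\frac98|\zeta_k|$. The critic moves toward its target by the fraction $(1+4\zeta_k)/c_{k+1}(Z_k)\in(0,1]$, so it stays in $I$. At $Z_k$, we have $c_{k+1}/c_k\le1+1/c_0\le1+\beta/2$, whence
\[
c_{k+1}|u_{k+1}|\le(1-\beta)(1+\beta/2)\frac{3M}\beta+\frac98M\le\frac{3M}\beta.
\]
At the other pairs, $c_k$ is unchanged and $|u_k|$ does not increase. This closes the induction.

Finally, $q_\star$ and $v_\star$ take values in $I$, so $|x_k|\le M$ and $w_k\ge-M$. Then \eqref{eq:ratio} gives $w_k\le M$ and $\KL_k\le2M$.
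\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:actor}]
\emph{Proof of \eqref{eq:actor1}.} Fix $s$, drop the index $k$, and let $\E_\pi$ denote the average over $a\sim\pi_k(\cdot|s)$. We use the inequality $e^{t-t^2}\le1+t$ for $t\ge-1/2$ \citep{prod}, with $t=2u$:
\[
\E_\pi e^{2b-4u^2}=e^{-2\E_\pi u}\,\E_\pi e^{2u-4u^2}\le e^{-2\E_\pi u}(1+2\E_\pi u)\le1.
\]
Since $\E_\pi[\pi_\star/\pi]=1$, identity \eqref{eq:ratio} and the Cauchy--Schwarz inequality give
\[
e^{-w}=\E_\pi\big[e^{-x+2u^2}e^{b-2u^2}\big]\le\big(\E_\pi e^{2(-x+2u^2)}\big)^{1/2}\le\big(\E_\pi e^{(-x+2u^2)/h}\big)^{h},
\]
where the last step uses $1/h\ge2$. As $2u^2/h\le1/8$, we have $e^{2u^2/h}\le1+3u^2/h$. Thus
\[
he^{-w/h}\le h\,\E_\pi e^{-y}+3\E_\pi U.
\]
Let $f_0(y)=e^{-y}-1+y$ on $\mathbb R$. Adding the identity $w+\KL_k(s)-h=\E_\pi x-h$ yields
\[
hf_0(w/h)+\KL_k(s)\le\E_\pi[hf_0(y)+3U].
\]
The function $f_1=f-f_0$ vanishes on $(-\infty,0]$ and is convex by Lemma~\ref{lem:f}(i), so it is nondecreasing. Since $\E_\pi x\ge w$, Jensen's inequality gives $hf_1(w/h)\le\E_\pi[hf_1(y)]$. Summing the last two inequalities proves \eqref{eq:actor1}.

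\emph{Proof of \eqref{eq:actor2}.} Away from $Z_k$, we have $U_{k+1}\le U_k$. At $Z_k$, convexity of the square gives
\[
u_{k+1}^2\le(1-\beta)u_k^2+(1-\beta)^2m_k^2/\beta.
\]
Also, $e^{-y_{k+1}}\le e^{4|m_k|}e^{-y_k}\le e^{\beta/2}e^{-y_k}$, and $(1-\beta)e^{\beta/2}\le1-\beta/2$. Therefore
\[
\frac6\beta(U_{k+1}-U_k)\le-3U_k+\frac6{\beta^2}e^{-y_k}m_k^2.
\]
To conclude, use $e^{-y}\le f''(y)$ and $6m_k^2/\beta^2\le8\zeta_k^2/\beta^2\le c_{k+1}(Z_k)\zeta_k^2=\delta_k\zeta_k$.
\end{proof}

\section{Analysis of \alg: Critic Recursion}

\begin{proof}[Proof of Lemma~\ref{lem:critic}]
All expectations are conditional on $(\cF_k,Z_k)$, and we drop the index $k$. The symbols $x,y,h,F$ denote values at $Z_k$, and $c^+=c_{k+1}(Z_k)$. At the next state, we write
\[
h'=h(S'_k),\quad w'=w_k(S'_k),\quad y'=\frac{w'}{h'},\quad b'=b_k(S'_k,A'_k),\quad \omega'=\frac{v_\star(S'_k)}{\lambda M}.
\]
By Lemma~\ref{lem:stable}, $|y|\le4M$ and $|y'|\le4M$.

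\paragraph{Step 1: expansion of the potential.}
Taylor's formula and Lemma~\ref{lem:f}(i) give
\[
L^{\mathsf c}_{k+1}-L^{\mathsf c}_k\le(\kappa\delta^2+\mu)F+c^+mf'(y)+\frac{c^+m^2}{2h}e^{|m|/h}f''(y).
\]
Here $c^+m=\delta+4\delta\zeta$, and the coefficient of $f''(y)$ is at most $2\cdot\frac{81}{64}e^{9/64}\delta\zeta\le3\delta\zeta$. It thus suffices to prove
\begin{equation}\label{eq:goal}
f'(y)\,\E\delta+(\kappa\,\E\delta^2+2\mu)F\le\gamma\,\E[h'f(y')]-F.
\end{equation}

\paragraph{Step 2: an exact identity.}
By \eqref{eq:opt},
\begin{equation}\label{eq:delta}
\delta=\gamma M(\omega'-\E\omega')+\gamma b'+(\gamma w'-x),
\end{equation}
and the first two terms have mean zero. The definitions of $D$ and $\psi$ give
\[
h'f(y')=f'(y)w'-\psi(y)h'+h'D(y',y),\qquad F=f'(y)x-\psi(y)h.
\]
Hence, with $\Delta=h-\gamma\E h'$,
\begin{equation}\label{eq:surplus}
\gamma\,\E[h'f(y')]-F-f'(y)\,\E\delta=\psi(y)\Delta+\gamma\,\E[h'D(y',y)].
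\end{equation}

\paragraph{Step 3: lower bound on $\Delta$.}
The function $\chi$ is concave and increasing on $[0,1]$, with $\chi(0)=1/4$. Since $v_\star(S_k)\ge\gamma Pv_\star(Z_k)$, we get $h\ge\chi(\gamma\E\omega')\ge\gamma\chi(\E\omega')+(1-\gamma)/4$. As $\chi$ is quadratic, $\chi(\E\omega')=\E h'+\Var(\omega')/4$. Thus
\begin{equation}\label{eq:Delta}
1-\gamma+\gamma\Var(\omega')\le4\Delta.
\end{equation}

\paragraph{Step 4: second moment of the TD error.}
In \eqref{eq:delta}, write $\gamma w'-x=y(\gamma h'-h)+\gamma h'(y'-y)$, so that $\delta$ is a sum of four terms. By \eqref{eq:Delta} and $(1-\gamma)M^2\ge1$, the first two satisfy
\[
\gamma^2M^2\Var(\omega')\le4M^2\Delta,\qquad \gamma^2\,\E[b'^2]\le\tfrac1{16}\le\tfrac14M^2\Delta.
\]
For the third, $\Delta\le1/2$ and $\chi$ is $\frac12$-Lipschitz on $[0,1]$, so
\[
y^2\,\E(\gamma h'-h)^2=y^2\big(\Delta^2+\gamma^2\Var(h')\big)\le16M^2\big(\tfrac12\Delta+\Delta\big)=24M^2\Delta.
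\]
For the fourth, Lemma~\ref{lem:f}(iv) and $\gamma h'\le1/2$ give
\[
\psi(y)\,\gamma^2h'^2(y'-y)^2\le32M^2\gamma h'D(y',y).
\]
Now apply $(\sum_{i=1}^4a_i)^2\le4\sum_{i=1}^4a_i^2$, and note that $2\mu/\kappa=2(1-\gamma)M^2\le8M^2\Delta$. This yields
\[
\psi(y)\big(\E\delta^2+2\mu/\kappa\big)\le121M^2\psi(y)\Delta+128M^2\gamma\,\E[h'D(y',y)].
\]
By Lemma~\ref{lem:f}(iii), $\kappa F\le\kappa\ell\psi(y)/2=\psi(y)/(128M^2)$. So $(\kappa\E\delta^2+2\mu)F$ is at most the right-hand side of \eqref{eq:surplus}, which proves \eqref{eq:goal}.
\end{proof}

\section{Analysis of \alg: Combining the Two Recursions}\label{app:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add \eqref{eq:actor2} to Lemma~\ref{lem:critic}, and use $\delta_k\zeta_k\ge0$ together with $f'+f''\le\ell$ from Lemma~\ref{lem:f}(ii). Averaging over $A_k$ and applying \eqref{eq:actor1} gives
\begin{equation}\label{eq:onestep}
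\E\big[L_{k+1}-L_k-4\ell\delta_k\zeta_k\mid\cF_k,S_k\big]\le\gamma\,\E[G_k(S'_k)\mid\cF_k,S_k]-G_k(S_k)-\KL_k(S_k)-\mu\,\pi_kF_k(S_k).
\end{equation}
This inequality does not depend on how $S_k$ was chosen. When $S_k\sim d_k$, the flow equation \eqref{eq:flow} and $G_k\ge0$ give $\gamma\E[G_k(S'_k)\mid\cF_k]\le\E[G_k(S_k)\mid\cF_k]$.

At $Z_k$, we have $\kappa\delta_k\zeta_k\le1-c_k/c_{k+1}\le\log(c_{k+1}/c_k)$. Since $c_K\le c_0+K\le c_0(1+K)$, every sample path satisfies
\begin{equation}\label{eq:telescope}
4\ell\sum_{k<K}\delta_k\zeta_k\le\frac{4\ell}\kappa\sum_{s,a}\log\frac{c_K(s,a)}{c_0}\le256M^2\ell^2\SA\log(1+K).
\end{equation}
Initially $u_0=0$ and $0\le x_0\le M$. Thus $F_0\le x_0f'(y_0)\le M\ell$ and $L_0\le\SA c_0M\ell$. Summing \eqref{eq:onestep} in expectation gives
\begin{equation}\label{eq:master}
\E L_K+\sum_{k<K}\E\,d_k(\KL_k)+\mu\sum_{k<K}\E\,d_k(\pi_kF_k)\le\Gamma_K.
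\end{equation}
The theorem follows from Lemma~\ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:main} and~\ref{cor:unreg}]
We have $N_\epsilon\ge288$, so $\log(1+K)\ge1$. Theorem~\ref{thm:main} then bounds the expected gap by $\epsilon N_\epsilon\log(1+K)/K$. By concavity of the logarithm,
\[
N_\epsilon\log(1+K)\le N_\epsilon\log(2N_\epsilon)+(1+K)/2-N_\epsilon\le K.
\]
For Corollary~\ref{cor:unreg}, the regularized value of any policy exceeds its unregularized value by an amount between $0$ and $\lambda\log|\cA|/(1-\gamma)=\epsilon/2$. Apply Corollary~\ref{cor:main} with accuracy $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
We work in the MDP with doubled state space. Let $\mathcal H_k$ be the history up to and including $S_k$. Lemmas~\ref{lem:stable}--\ref{lem:critic} do not use the law of $S_k$, so \eqref{eq:onestep} holds conditionally on $\mathcal H_k$.

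Step $k$ changes only the entries of $S_k$, and $S'_k\ne S_k$. Hence $G_k(S'_k)=G_{k+1}(S'_k)$, and
\[
\gamma\,\E[G_k(S'_k)\mid\mathcal H_k]\le\E[G_{k+1}(S_{k+1})\mid\mathcal H_k].
\]
The process $\tilde L_k=L_k-G_k(S_k)$ is nonnegative by \eqref{eq:actor1}, and it satisfies
\[
\E[\tilde L_{k+1}-\tilde L_k-4\ell\delta_k\zeta_k\mid\mathcal H_k]\le-\KL_k(S_k).
\]
The event $\{k<T\}$ belongs to $\mathcal H_k$, and $\E T=N/(1-\gamma)$. Sum over $k<\min(T,n)$, apply \eqref{eq:telescope} and Jensen's inequality, and let $n\to\infty$. This gives $\E\sum_{k<T}\KL_k(S_k)\le2\Gamma_{N/(1-\gamma)}$.

Let $C_k\in\{0,1\}$ indicate that the episode continues after step $k$. By \eqref{eq:opt},
\[
\lambda\KL_k(S_k)=\E\big[v_\star(S_k)-C_kv_\star(S_{k+1})-r(Z_k)+\lambda\log\pi_k(A_k|S_k)\mid\mathcal H_k\big].
\]
All terms are bounded, by \eqref{eq:ratio} and Lemma~\ref{lem:stable}, so we may sum over $k<T$ in expectation. The terms in $v_\star$ telescope within each episode and contribute $NJ^\star$.
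\end{proof}

\section{Convergence of the Last Iterate}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
\emph{Step 1: comparison with a monotone sequence.} We separate the noise as in \citet{tsitsiklis}. Define
\[
\cT x(s,a)=\gamma\sum_{s'}P(s'|s,a)\log\sum_{a'}\pi_\star(a'|s')e^{x(s',a')}.
\]
This operator is monotone, is a $\gamma$-contraction in the sup norm, and fixes $0$. Also $\cT x_0\le x_0$, because $r+\gamma(v_{\max}+\lambda\log|\cA|)\le v_{\max}$.

Let $\alpha_k=1/c_k(Z_k)$, $\xi_k=\delta_k-\E[\delta_k\mid\cF_k,Z_k]$, and $t=(1-\gamma)/12$. Lemma~\ref{lem:stable} gives $|m_k/\alpha_k-\delta_k|\le(M+4M^2)/c_0$. By \eqref{eq:delta}, $\E[\delta_k\mid\cF_k,Z_k]=(\gamma Pw_k-x_k)(Z_k)$. By \eqref{eq:ratio}, $w_k=\log\pi_\star(e^{x_k-b_k})$, where $\|b_k\|_\infty\le6M/(\beta c_0)$. Therefore, at $Z_k$,
\[
x_{k+1}=(1-\alpha_k)x_k+\alpha_k(\cT x_k+\xi_k+\eta_k),\qquad |\eta_k|\le\frac{11M^2}{\beta c_0}\le t.
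\]
Start from $\bar x_0=x_0$ and $N_0=0$, and update only the entry $Z_k$ by
\[
\bar x_{k+1}=(1-\alpha_k)\bar x_k+\alpha_k\cT\bar x_k,\qquad N_{k+1}=(1-\alpha_k)N_k+\alpha_k\xi_k.
\]
Monotonicity of $\cT$ gives, by induction, $0\le\cT\bar x_k\le\bar x_{k+1}\le\bar x_k$.

Suppose that $\|N_k\|_\infty\le t$ for all $k\le K$. The remainder $R_k=x_k-\bar x_k-N_k$ satisfies
\[
|R_{k+1}(Z_k)|\le(1-\alpha_k)\|R_k\|_\infty+\alpha_k(\gamma\|R_k\|_\infty+2t).
\]
Hence $\|R_k\|_\infty\le2t/(1-\gamma)$, and
\begin{equation}\label{eq:close}
\|x_k-\bar x_k\|_\infty\le3t/(1-\gamma)=1/4\qquad\text{for all }k\le K.
\end{equation}

\emph{Step 2: a good event.} Fix $(s,a)$ and $z\in\mathbb R$, and put $V=z^2M^2/(8c_0)$. If $Z_k=(s,a)$, Hoeffding's lemma and $\alpha_k\le1/c_0$ give
\[
\E[e^{zN_{k+1}(s,a)}\mid\cF_k,Z_k]\le e^{(1-\alpha_k)zN_k(s,a)+\alpha_kV}\le e^{zN_k(s,a)}+e^V.
\]
The outer inequality also holds if $Z_k\ne(s,a)$. Thus $\E e^{zN_k(s,a)}\le(k+1)e^V$, and Chernoff's bound yields
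\[
\mathbb P(|N_k(s,a)|>t)\le2(k+1)e^{-2c_0t^2/M^2}\le2(K+1)e^{-\iota}.
\]
Let $n_j(s,a)$ count the visits to $(s,a)$ before time $j$. The process $\exp\big(\frac12\sum_{k<j}d_k(s)\pi_k(a|s)-n_j(s,a)\big)$ is a supermartingale. So, with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:counts}
\sum_{k<K}d_k(s)\pi_k(a|s)\le2\big(n_K(s,a)+\iota\big)\le\frac{2c_K(s,a)}\mu,
\end{equation}
where we used $c_K\ge c_0+\mu n_K$ and $c_0\ge\iota$. By a union bound, the event $\mathcal E$ on which \eqref{eq:close} holds and \eqref{eq:counts} holds for all pairs has probability at least $1-1/(K+1)$.

\emph{Step 3: the final error under past occupancies.} On $\mathcal E$, we have $x_K\le x_k+\frac12$ and $x_K\ge-\frac14$, so $w_K=\log\pi_\star(e^{x_K-b_K})\ge-\frac12$. Then \eqref{eq:ratio} gives
\[
\pi_K(a|s)\le e^{3/2+w_k(s)}\pi_k(a|s).
\]
If $w_k(s)\le1$, we combine this with \eqref{eq:actor1} at time $K$. If $w_k(s)>1$, then $\pi_kx_k(s)>1$. Convexity and $h\le1/2$ give $\pi_kF_k(s)\ge hf(1/h)\ge f(2)/2\ge1/2$, while $\KL_K(s)\le2M$. In both cases,
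\[
\KL_K(s)\le e^{5/2}\,\pi_k(F_K+3U_K)(s)+4M\,\pi_kF_k(s).
\]
On $\mathcal E$ we also have $y_K\ge-1$, so $3c_KU_K\le27eM^2/(\beta^2c_0)\le1$. Integrate against $d_k$, sum over $k$, and use \eqref{eq:counts}:
\[
\sum_{k<K}d_k(\KL_K)\le\frac{25}\mu\big(L_K+\SA\big)+4M\sum_{k<K}d_k(\pi_kF_k).
\]
Outside $\mathcal E$, the left-hand side is at most $2MK$. By \eqref{eq:master} and $\SA\le\Gamma_K$,
\begin{equation}\label{eq:past}
\E\sum_{k<K}d_k(\KL_K)\le56M\Gamma_K/\mu.
\end{equation}

\emph{Step 4: change of measure.} By \eqref{eq:ratio} and Lemma~\ref{lem:stable}, $\log(\pi_k/\pi_K)\le4M+\frac12$. Lemma~\ref{lem:div}(i) and the triangle inequality for $\Hel$ give, at every state,
\[
\KL(\pi_k\|\pi_K)\le7M\,\Hel^2(\pi_k,\pi_K)\le14M(\KL_k+\KL_K).
\]
Now use $p\le2q+2(\sqrt p-\sqrt q)^2$, the bound $\KL_K\le2M$, and Lemma~\ref{lem:div}:
\[
d_K(\KL_K)\le2d_k(\KL_K)+4M\,\KL(d_k\|d_K)\le\frac{58M^2}{1-\gamma}\,d_k(\KL_k+\KL_K).
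\]
Average over $k<K$, and apply \eqref{eq:master}, \eqref{eq:past}, and Lemma~\ref{lem:gap}:
\[
\E[J^\star-J(\pi_K)]\le\frac{58\cdot57\,\lambda M^3\,\Gamma_K}{(1-\gamma)^2\mu K}.
\]
Since $\ell\le3M$, we have $\Gamma_K\le912\,\SA M^3\ell\iota/((1-\gamma)^2\beta^2)$. Substituting $\mu=(1-\gamma)/(64\ell)$ finishes the proof.
\end{proof}

\section{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Like \citet{liu}, we use Assouad's method. Our instances give little initial mass to each decision state, which limits what the occupancy measure reveals.

\emph{Step 1: the instances.} Let $n=|\cS|-2\ge|\cS|/3$ and $m=\lfloor|\cA|/2\rfloor\ge|\cA|/3$, and set
\[
p=\min\Big\{1-\gamma,\frac1{2n}\Big\},\qquad t^2=\frac{192\epsilon}{\lambda pn},\qquad \Delta=\frac{\lambda(1-\gamma)t}\gamma.
\]
Since $pn\ge\frac13\min\{1,(1-\gamma)|\cS|\}$, the assumptions give $\Delta\le t\le1/4$.

There are two absorbing states $+$ and $-$, with rewards $1$ and $0$ and initial mass $(1-np)/2\ge1/4$ each. The other $n$ states have reward $0$ and initial mass $p$, and lead to $+$ or $-$. For $\sigma\in\{\pm1\}^{n\times m}$, let
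\[
P(+|s,2j-1)=\tfrac12+\sigma_{sj}\Delta,\qquad P(+|s,2j)=\tfrac12-\sigma_{sj}\Delta.
\]
An unpaired action, if there is one, leads to $+$ with probability $1/2$.

\emph{Step 2: reduction to testing.} We have $v_\star(+)-v_\star(-)=1/(1-\gamma)$. Therefore $\pi_\star(2j-1|s)=e^{\sigma_{sj}t}/Z$, where $Z=2m\cosh t+|\cA|-2m\le2|\cA|$ does not depend on $\sigma$. The two possible values of $\sqrt{\pi_\star(2j-1|s)}$ differ by at least $t/\sqrt{2|\cA|}$. Let $\hat\sigma_{sj}$ select the one closer to $\sqrt{\hat\pi(2j-1|s)}$. Every policy has $d^\pi(s)=(1-\gamma)p$ at a decision state. Lemma~\ref{lem:gap} and $\KL\ge\Hel^2$ then give
\begin{equation}\label{eq:test}
J^\star-J(\hat\pi)\ge\frac{\lambda pt^2}{8|\cA|}\sum_{s,j}\mathbf 1\{\hat\sigma_{sj}\ne\sigma_{sj}\}.
\end{equation}

\emph{Step 3: information in one sample.} Fix a queried policy $\pi$, let $\varpi_j=\pi(2j-1|s)+\pi(2j|s)$, and flip $\sigma_{sj}$. In the law of the first state, only $d^\pi(+)$ and $d^\pi(-)$ change. Both are at least $1/4$, and each moves by at most $2p\Delta\varpi_j$. Bounding $\KL$ by $\chi^2$, this contributes at most $32p^2\Delta^2\varpi_j^2$.

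The law of the transition changes only on an event of probability $(1-\gamma)p\varpi_j$, and there its divergence is at most $4\Delta^2/(\frac14-\Delta^2)\le22\Delta^2$. The conditional laws of the actions do not change. Since $p\le1-\gamma$, one sample has divergence at most $54(1-\gamma)p\Delta^2\varpi_j$.

\emph{Step 4: conclusion.} Let $\mathbb P_\sigma$ be the law of the whole interaction, and let $\sigma^{sj}$ be $\sigma$ with the entry $(s,j)$ flipped. The chain rule and $\sum_j\varpi_j\le1$ give, for all $\sigma$ and $s$,
\[
\frac1m\sum_j\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^{sj}})\le\frac{54(1-\gamma)p\Delta^2K}m\le54\cdot768\cdot9\;\frac{\lambda(1-\gamma)^3\epsilon K}{\SA}.
\]
If $K$ violates the stated bound, this is at most $1/2$. By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^{sj}}$ is then at most $1/2$ on average over $(\sigma,s,j)$. The average probability of $\hat\sigma_{sj}\ne\sigma_{sj}$ is thus at least $1/4$. By \eqref{eq:test}, some instance has expected gap at least $\lambda pt^2nm/(32|\cA|)\ge2\epsilon$, a contradiction.
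\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:f}
Let $R=4M$. The function $f$ is nonnegative and twice continuously differentiable, and:
\begin{enumerate}
\item[(i)] $f''$ is nonincreasing, $f''(y)\ge e^{-y}$, and $f''(y+t)\le e^{|t|}f''(y)$;
\item[(ii)] $f'(y)+f''(y)\le\ell$ for $y\le R$;
\item[(iii)] $f(y)\le\ell\,\psi(y)$ for $y\le R$;
\item[(iv)] $\psi(y)(y'-y)^2\le4R^2D(y',y)$ for $y,y'\in[-R,R]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\le0$, $f'(y)=1-e^{-y}$ and $f''(y)=e^{-y}$. For $y\ge0$, $f'(y)=\log(1+y)$ and $f''(y)=1/(1+y)$. Claims (i) and (ii) follow, since $\log f''$ is $1$-Lipschitz and $\ell=1+\log(1+R)$.

(iii) Both $f$ and $\psi$ vanish at $0$, and $\psi'(y)=yf''(y)$. For $y\le0$, we have $(\psi-f)'(y)=(1+y)e^{-y}-1\le0$, so $f\le\psi$ there. For $0<y\le R$, we have $f'(y)/\psi'(y)=\log(1+y)+\log(1+y)/y\le\ell$.

(iv) Write $D(y',y)=(y'-y)^2Q(y')$, where $Q(y')=\int_0^1(1-t)f''(y+t(y'-y))\,dt$. By (i), $Q$ is nonincreasing. If $y\le0$, then
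\[
Q(y')\ge Q(R)=\frac{D(R,y)}{(R-y)^2}\ge\frac{D(0,y)}{4R^2}=\frac{\psi(y)}{4R^2}.
\]
If $y\ge0$, then $Q(y')\ge1/(2+2R)\ge1/(4R)$ and $\psi(y)=y-\log(1+y)\le R$.
\end{proof}

\begin{lemma}\label{lem:div}
(i) For distributions $p,q$ on a finite set, $\Hel^2(p,q)\le\KL(p\|q)$. If moreover $p\le Vq$, then $\KL(p\|q)\le(2+\log V)\Hel^2(p,q)$.

(ii) For any two policies,
\[
\KL(d^\pi\|d^{\pi'})\le\frac\gamma{1-\gamma}\sum_sd^\pi(s)\,\KL\big(\pi(\cdot|s)\|\pi'(\cdot|s)\big).
\]
\end{lemma}

\begin{proof}
Part (i) is Lemma~5 of \citet{birge}. For (ii), let $g(s)=\KL(\pi(\cdot|s)\|\pi'(\cdot|s))$. By the chain rule and data processing, the divergence between the two laws of $S_t$ is at most $\sum_{j<t}\E^\pi_\rho g(S_j)$. Joint convexity of $\KL$ then gives
\[
\KL(d^\pi\|d^{\pi'})\le(1-\gamma)\sum_t\gamma^t\sum_{j<t}\E^\pi_\rho g(S_j)=\sum_j\gamma^{j+1}\E^\pi_\rho g(S_j).\qedhere
\]
\end{proof}

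\end{document}
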